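\documentclass[11pt]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Precise Deviations for Multicolour P\'olya Urns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The number of types in the Ewens--Pitman model counts the draws of one colour in an exactly solvable urn. We establish precise deviations for all balanced P\'olya urns with finitely many colours whose replacement matrix and initial composition have positive entries. The rate function comes from the blow-up time of a Lotka--Volterra system, and the prefactor from one orbit of that system, followed for time $\log n$. We determine the local probabilities up to constant factors, uniformly on compact subsets of the open simplex, and their exact asymptotics at Lebesgue-almost every level. Second-order phase transitions are characterized by an integral test along the orbit, with critical growth exponent $\frac12$. We also exhibit a three-colour urn whose prefactor has no polynomial order at any interior level other than the centre.
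\end{abstract}

\maketitle

\section{Introduction}

The Ewens--Pitman model with parameters $\alpha\in(0,1)$ and $\theta>-\alpha$ generates a sample sequentially. After $n$ observations of $k$ different types, the next one has a new type with probability $(\theta+k\alpha)/(\theta+n)$. The number of types grows like $n^\alpha$ \cite{P}, and it satisfies large and moderate deviation principles \cite{FH,FFG}. Peng and Zhou \cite{PZ} recently obtained its precise deviations by applying the saddle point method to an explicit contour integral. They found the polynomial factor $n^{\theta/\alpha-\theta-1/2}$, in place of the $n^{-1/2}$ of independent sampling \cite{BR}. They also found a change in the second derivative of the rate function at $\alpha=\frac12$. We ask what produces these two features, and what becomes of them when the model cannot be solved.

The natural setting is that of balanced urns. Let $A=(a_{ij})$ be a $d\times d$ stochastic matrix, let $u\in(0,\infty)^d$, and put $\tau=\sum_ju_j$. The urn starts with composition $u$, and the $i$th row of $A$ is added whenever colour $i$ is drawn. The vector $N_n$ of the numbers of draws evolves by
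\[
N_0=0,\qquad \PP(N_{n+1}=N_n+e_j\mid N_0,\dots,N_n)=\frac{u_j+(N_nA)_j}{\tau+n}.
\]
We fix $1\le q\le d-1$ and study
\[
K_n=(N_{n,1},\dots,N_{n,q}).
\]
For $q=d-1$ this determines the composition of the urn. For $q=1$ it counts one colour. The number of types among $n+1$ Ewens--Pitman observations is $1+K_n$ for
\begin{equation}\label{EP}
A=\begin{pmatrix}\alpha&1-\alpha\\0&1\end{pmatrix},\qquad u=(\theta+\alpha,1-\alpha).
\end{equation}

The fluctuations of such urns are well understood \cite{J}. For positive $A$, Budhiraja and Waterbury \cite{BW} proved a large deviation principle whose rate function is the value of a control problem. See also \cite{Fr} for nonlinear two-colour urns and \cite{Fa} for the multidimensional elephant random walk. Finer results have been obtained in solvable cases. The analytic method of Flajolet and coauthors \cite{FGP,FDP} attaches a differential system to a balanced urn, and it gives detailed results for two colours when that system is integrated; see also \cite{M}. Bertoin and Mallein \cite{BM} solved the system when $A$ is a mixture of the identity and a matrix of rank one. They expressed the growth rate of the moment generating function through an explosion time, and found its sharp asymptotics when the tilt has a unique maximum. A local limit theorem at the fluctuation scale of the superdiffusive elephant random walk appears in \cite{TV}.

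We know of no earlier precise deviation theorem for a general positive matrix with three or more colours. The difficulty is that the differential system is then a general Lotka--Volterra system. Its orbits need not converge, and the singularity of the generating function has no standard form. We give an argument that needs no information on the long-time behaviour of the orbits.

\subsection{Notations}
\begin{itemize}
\item $(a)_{n\uparrow1}=\Gamma(a+n)/\Gamma(a)$, $\ii=\sqrt{-1}$ and $\one=(1,\dots,1)$.
\item The coordinatewise product is $\circ$. Squares, exponentials, logarithms and inequalities of vectors are coordinatewise, and $z^\kappa=\prod_jz_j^{\kappa_j}$. The Euclidean norm is $|\cdot|$.
\item We identify $\R^q$ with the vectors of $\R^d$ whose last $d-q$ coordinates vanish. We write $\Delta_q=\{y\in(0,1)^q:\sum_jy_j<1\}$.
\item The positive constants $c,C$ may change from line to line. They depend only on $A$, $u$ and a compact set $\cK$ of tilts, unless a subscript indicates otherwise. We write $f\asymp g$ if $cg\le f\le Cg$.
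\item ``Twice differentiable at a point'' means having a second-order Taylor expansion there.
\end{itemize}

\subsection{Main Results}
For $x\in(0,\infty)^d$, let $\rho(x)$ be the blow-up time of
\begin{equation}\label{LV}
\dot V=V\circ AV,\qquad V(0)=x.
\end{equation}
Put $\Lambda(\lambda)=-\log\rho(e^\lambda)$ and $I(y)=\sup_{\lambda\in\R^q}\{\lambda\cdot y-\Lambda(\lambda)\}$. With each tilt $\lambda\in\R^q$ we associate the orbit
\begin{equation}\label{orbit}
v'=v\circ(Av-\one),\qquad v(0)=e^{\lambda-\Lambda(\lambda)\one}.
\end{equation}
For positive $A$ we shall see that $v$ is bounded and that $\Lambda$ is convex and differentiable. Set $\mu(s)=\nabla\Lambda(\log v(s))$ and $p(s)=(\mu(s)A)\circ v(s)$. Let $y=y(\lambda)$ consist of the first $q$ coordinates of $\mu(0)$. The map $\lambda\mapsto y$ is a homeomorphism of $\R^q$ onto $\Delta_q$ (Section \ref{phase}), and $I(y)=\lambda\cdot y-\Lambda(\lambda)$.

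For $\psi\in\R^q$, let $m_\psi(s)$ be the derivative of $\log v(s)$ with respect to $\lambda$ in the direction $\psi$. Define a $q\times q$ symmetric matrix $\Sigma_s$ and two scalars by
\begin{gather*}
\psi^{\mathsf T}\Sigma_s\psi=\int_0^se^{-r}\,p(r)\cdot m_\psi(r)^2\,dr,\\
\cH(s)=\exp\int_0^su\cdot v(r)\,dr,\qquad
\delta_n(\lambda)=\max_{\psi\ne0}\frac{|m_\psi(\log n)|^2}{n\,\psi^{\mathsf T}\Sigma_{\log n}\psi}.
\end{gather*}

One more function enters the constant. Given a compact set $\cK\subset\R^q$, let $\Omega$ be the set of all limits of $v(s_n)$ with $s_n\to\infty$ and tilts $\lambda_n\in\cK$. For $w\in\Omega$, let $w(\cdot)$ solve the equation in \eqref{orbit} on $\R$, with $w(0)=w$. By Lemma \ref{mgf} there is a continuous function $f_w$ on $(0,\infty)$ with
\begin{equation}\label{Psi}
\int_0^\infty e^{-z\xi}f_w(\xi)\,d\xi=\exp\int_0^{-\log z}u\cdot w(r)\,dr,\qquad z>0,
\end{equation}
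and $\Psi(w)=f_w(1)$ is continuous and positive on $\Omega$. We extend $\Psi$ to a continuous positive function on $\R^d$; the choice of extension is immaterial. At an equilibrium, $\Psi(w)=1/\Gamma(u\cdot w)$.

\begin{theorem}[Precise local deviations]\label{Tlocal}
Let all entries of $A$ be positive, let $\cK\subset\R^q$ be compact, and put
\[
E_n(\lambda,k)=\frac{n^{-\tau}\,\cH(\log n)}{\sqrt{\det(2\pi n\Sigma_{\log n})}}\;e^{n\Lambda(\lambda)-\lambda\cdot k}.
\]
\begin{itemize}
\item[(a)] Let $M>0$. For all large $n$, all $\lambda\in\cK$ and all $k\in\mathbb Z^q$ with $|k-ny|\le M\sqrt n$,
\[
c_ME_n(\lambda,k)\le\PP(K_n=k)\le CE_n(\lambda,k).
\]
\item[(b)] If $\lambda=\lambda_n\in\cK$ and $\delta_n(\lambda_n)\to0$, then, uniformly in $k\in\mathbb Z^q$,
\[
\PP(K_n=k)=\Gamma(\tau)\Psi(v(\log n))E_n(\lambda,k)\Big[e^{-\frac12(k-ny)^{\mathsf T}(n\Sigma_{\log n})^{-1}(k-ny)}+o(1)\Big].
\]
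\end{itemize}
Both statements also hold for the Ewens--Pitman urn \eqref{EP} when $\cK\subset(0,\infty)$.
\end{theorem}

For positive $A$, choose $\lambda$ with $y=k/n$, so that the last factor of $E_n$ is $e^{-nI(k/n)}$. Part (a) then covers typical values, moderate deviations and large deviations in one estimate. The condition in (b) holds at almost every level, whatever the dynamics.

\begin{theorem}[Precise large deviations]\label{Tae}
Let all entries of $A$ be positive. For Lebesgue-almost every $y\in\Delta_q$, the restriction $\Lambda|_{\R^q}$ is twice differentiable at the corresponding tilt $\lambda$. At every such level its Hessian $\Sigma$ is positive definite, and the following hold with
\[
P_n=\frac{\Gamma(\tau)\Psi(v(\log n))\,\cH(\log n)}{n^{\tau}\sqrt{\det(2\pi n\Sigma)}}\;e^{-nI(y)}.
\]
If $k=ny+o(\sqrt n)$, then $\PP(K_n=k)\sim P_n\,e^{-\lambda\cdot(k-ny)}$. If $q=1$ and $\lambda>0$, then
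\[
\PP(K_n\ge ny)\sim P_n\,\frac{e^{-\lambda(\lceil ny\rceil-ny)}}{1-e^{-\lambda}}.
\]
\end{theorem}

The exceptional levels are the second-order phase transitions. The next theorem locates them and explains the role of $\frac12$.

\begin{theorem}[Phase transitions]\label{Tphase}
Let all entries of $A$ be positive and let $\lambda\in\R^q$.
\begin{itemize}
\item[(a)] $\Lambda|_{\R^q}$ is twice differentiable at $\lambda$ if and only if $\int_0^\infty e^{-s}|m_\psi(s)|^2ds<\infty$ for all $\psi\in\R^q$. In that case its Hessian is $\Sigma_\infty=\lim_s\Sigma_s$, and $\delta_n(\lambda)\to0$.
\item[(b)] Let $q=d-1$ and suppose that $v(s)\to v^*$. Let $1,\alpha_1,\dots,\alpha_{d-1}$ be the eigenvalues of $A\operatorname{diag}(v^*)$. Then, for $k=ny+O(1)$,
\[
\PP(K_n=k)=n^{\,u\cdot v^*-\tau-\sum_j\max(\re\alpha_j,\,1/2)+o(1)}\,e^{-nI(y)}.
\]
The restriction $\Lambda|_{\R^q}$ is twice differentiable at $\lambda$ if $\max_j\re\alpha_j<\frac12$, and is not if $\max_j\re\alpha_j>\frac12$.
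\end{itemize}
\end{theorem}

The polynomial scale thus reflects the convergence of an orbit. With three colours there may be no such scale.

\begin{theorem}[No polynomial scale]\label{Tosc}
Let $d=3$, $q=2$ and
\[
A=\frac1{26}\begin{pmatrix}9&10&7\\7&9&10\\10&7&9\end{pmatrix},\qquad u=\frac1{26}(2,1,1).
\]
For every $y\in\Delta_2$ other than $(\frac13,\frac13)$, define $\gamma_n$ by
\[
\PP(K_n=\lfloor ny\rfloor)=n^{\gamma_n-\tau-1}e^{-nI(y)}.
\]
Then the set of limit points of $\gamma_n$ is the interval $[\frac8{63},\frac{11}{63}]$.
\end{theorem}

Section \ref{integral} gives an integral representation of $\PP(K_n=k)$. Theorem \ref{Tlocal} is proved in Section \ref{local}, Theorem \ref{Tphase} in Section \ref{phase}, and Theorems \ref{Tae} and \ref{Tosc} in Section \ref{global}. Section \ref{remarks} contains some closing remarks.

\section{Integral Representation of $\PP(K_n=k)$}\label{integral}

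In this section we assume only that $a_{ii}>0$ for all $i$. Let $V(t;z)$ solve \eqref{LV} from $z\in\mathbb C^d$, and put
\[
H(t;z)=\exp\int_0^tu\cdot V(t';z)\,dt',\qquad h_n(z)=\frac{(\tau)_{n\uparrow1}}{n!}\,\E z^{N_n}.
\]
The first lemma is the correspondence of \cite{FDP} between urns and differential systems, written for the numbers of draws.

\begin{lemma}\label{gf}
The functions $V_i$ and $H$ are power series in $(t,z)$ with nonnegative coefficients. They converge when $|z_j|\le x_j$ for all $j$ and $|t|<\rho(x)$. For every integer $R\ge0$,
\begin{equation}\label{der}
\sum_n\binom nRh_n(z)t^{n-R}=h_R(V(t;z))\,H(t;z).
\end{equation}
\end{lemma}

\begin{proof}
We have $\partial_t(V^\kappa H)=\sum_j(u+\kappa A)_jV^{\kappa+e_j}H$. By induction, $\partial_t^RH=R!\,h_R(V)H$. Setting $t=0$ gives $H=\sum_nh_n(z)t^n$, and \eqref{der} follows. The function $V_i/z_i$ equals $H$ with $u$ replaced by the $i$th row of $A$, so its coefficients are nonnegative too. By Pringsheim's theorem, the smallest radius of convergence of the $V_i(\cdot\,;x)$ is the blow-up time.
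\end{proof}

Note that $V(t;cz)=cV(ct;z)$, $V(t;\one)=\one/(1-t)$ and $\dot V_i\ge a_{ii}V_i^2$ for positive data. It follows that $\Lambda$ is nondecreasing, that $\Lambda(\lambda+c\one)=\Lambda(\lambda)+c$, and that
\begin{equation}\label{rho}
\max_ia_{ii}x_i\le1/\rho(x)\le\max_ix_i.
\end{equation}
By H\"older's inequality, $\Lambda$ is convex.

Fix $\lambda\in\R^q$ and put $x=v(0)$, so that $\rho(x)=1$. Then $v(s)=e^{-s}V(1-e^{-s};x)$ and $H(1-e^{-s};x)=\cH(s)$. Also $\rho(v(s))=1$, so \eqref{rho} gives
\[
1\le\max_jv_j(s)\le C,\qquad |Av(s)|\asymp1.
\]
Let $B(s)=A\operatorname{diag}(v(s))$. For $\zeta\in\mathbb C^d$, define $\ell(s)=\ell(s;\zeta)$ and $G$ by
\[
\ell'=B(e^\ell-\one),\quad \ell(0)=\zeta,\qquad G(s;\zeta)=\exp\int_0^s(u\circ v)\cdot(e^{\ell}-\one)\,dr.
\]
With $t=1-e^{-s}$ we have
\[
V(t;x\circ e^\zeta)=e^sv(s)\circ e^{\ell(s)},\qquad H(t;x\circ e^\zeta)=\cH(s)G(s;\zeta).
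\]
If $\re\zeta\le0$, Lemma \ref{gf} shows that $\ell$ exists for all times, that $\re\ell\le0$ and that $|G|\le1$. For $r\le s$, homogeneity gives
\begin{equation}\label{flow}
v(s)\circ e^{\ell(s)}=e^{r-s}V\big(1-e^{r-s};v(r)\circ e^{\ell(r)}\big).
\end{equation}
For real $\ell$, therefore,
\begin{equation}\label{life}
1-\rho\big(v(r)\circ e^{\ell(r)}\big)=e^{r-s}\Big[1-\rho\big(v(s)\circ e^{\ell(s)}\big)\Big].
\end{equation}

Let $\mathbb T$ be the set of $\phi\in[-\pi,\pi]^d$ whose last $d-q$ coordinates coincide. Given $y\in\R^q$, we write such a vector as
\[
\phi=\omega\one+\bar\psi,\qquad \bar\psi=\psi-(y\cdot\psi)\one,\qquad \omega\in\R,\ \psi\in\R^q.
\]
Finally, put
\begin{equation}\label{g}
g_n(k)=\frac{(\tau)_{n\uparrow1}}{n!}\,e^{\lambda\cdot k-n\Lambda(\lambda)}\,\PP(K_n=k),
\end{equation}
so that $\sum_kg_n(k)=h_n(x)$.

\begin{lemma}\label{rep}
For $s>0$ and $n\ge R$,
\begin{multline*}
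\binom nR(1-e^{-s})^{n-R}g_n(k)\\
=\frac{e^{Rs}\cH(s)}{(2\pi)^{q+1}}\int_{\mathbb T}h_R\big(v(s)\circ e^{\ell(s;\ii\phi)}\big)G(s;\ii\phi)\,e^{-\ii n\omega-\ii\psi\cdot(k-ny)}\,d\omega\,d\psi.
\end{multline*}
\end{lemma}

\begin{proof}
Put $z=x\circ e^{\ii\phi}$ in \eqref{der} and apply Fourier inversion. Here $\phi\cdot N_n=n\omega+\psi\cdot(K_n-ny)$, and the change of variables has Jacobian one.
\end{proof}

The parameter $R$ replaces the deformation of the contour. We shall see that increasing $R$ makes the integrand decay as fast as we need.

\section{Local Precise Deviations}\label{local}

Let $J(s,r)\ge0$ be the fundamental matrix of $m'=Bm$, with $J(r,r)$ the identity, and write $J(s)=J(s,0)$. Differentiation verifies that
\begin{equation}\label{J}
J(s,r)Av(r)=e^{s-r}Av(s),\qquad J(s,r)\one=\one+(e^{s-r}-1)Av(s).
\end{equation}
In particular, $\|J(s,r)\|\le Ce^{s-r}$ for $r\le s$.

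We call a compact set $\cK\subset\R^q$ \emph{regular} if, for each $\lambda\in\cK$, there are row vectors $\mu(r)$ such that
\begin{equation}\label{mix}
\big\|e^{r-s}J(s,r)-Av(s)\mu(r)\big\|\le Ce^{-c(s-r)},\qquad 0\le r\le s,
\end{equation}
and $\mu(r)A\ge c\one$. Lemma \ref{diff} will identify these vectors with those of the introduction. Suppose that \eqref{mix} holds. Letting $s\to\infty$ and using \eqref{J}, we see that $\mu(r)$ is a probability vector with $\mu(r)\cdot Av(r)=1$. Hence $p=\mu B$ is a probability vector too. In the same way,
\begin{equation}\label{mu}
\mu(s)J(s,r)=e^{s-r}\mu(r),\qquad\text{and so}\qquad \mu(s)=\int_s^\infty e^{s-r}p(r)\,dr.
\end{equation}
On a regular set, $p_j\asymp v_j$.

\begin{lemma}\label{regular}
If $A$ is positive, every compact set is regular. For the urn \eqref{EP}, every compact subset of $(0,\infty)$ is regular.
\end{lemma}

\begin{proof}
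Let $A$ be positive. Then $b(s)=e^sAv(s)$ solves $b'=Bb$, and $b_i(s)\asymp e^s$ for all $i$. For any real solution $m$, the ratios $\beta_i=m_i/b_i$ satisfy
\[
\beta_i'=\sum_j\frac{a_{ij}v_jb_j}{b_i}(\beta_j-\beta_i).
\]
The coefficients are at least $cv_j$, and $\sum_jv_j\ge1$. Thus $\max\beta$ decreases, $\min\beta$ increases, and their difference decays at exponential rate at least $c$. The common limit is linear in $m(r)$. Calling it $e^{-r}\mu(r)\cdot m(r)$ gives \eqref{mix}, and $\mu A\ge(\min a_{ij})\one$.

For \eqref{EP}, integration gives
\[
V_2=\frac{x_2}{1-x_2t},\qquad V_1=\frac{x_1(1-x_2t)^{\alpha-1}}{1-e^\lambda(1-(1-x_2t)^\alpha)}.
\]
Hence $x_2=1-(1-e^{-\lambda})^{1/\alpha}\le1-c$. It follows that $v_2\le1-c$ and $v_1\ge1$, so $\one$ and $Av(r)$ form a uniformly nondegenerate basis. Define $\mu(r)$ by $\mu\cdot\one=\mu\cdot Av=1$. Then \eqref{mix} follows from \eqref{J}. Finally, $\mu_1=(1-v_2)/(\alpha(v_1-v_2))\ge c$, which gives $\mu A\ge c\one$.
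\end{proof}

In the rest of this section $\cK$ is regular, and all estimates are uniform in $\lambda\in\cK$.

\begin{lemma}\label{diff}
Uniformly in $r\ge0$, $\Lambda(\log v(r)+\xi)=\mu(r)\cdot\xi+o(|\xi|)$ as $\xi\to0$ in $\R^d$.
\end{lemma}

\begin{proof}
Subtracting a multiple of $\one$, we may assume that $\mu(r)\cdot\xi=0$. Start $\ell$ from $\xi$ at time $r$. For fixed $L$, \eqref{mix} gives $|\ell(r+L)|\le Ce^{(1-c)L}|\xi|+C_L|\xi|^2$. Since $|\log\rho(v\circ e^\ell)|\le|\ell|$, \eqref{life} yields
\[
|1-\rho(v(r)\circ e^\xi)|\le Ce^{-cL}|\xi|+C_L|\xi|^2
\]
for small $\xi$. As $L$ is arbitrary, the lemma follows.
\end{proof}

From now on $y=y(\lambda)$. Then $\mu(0)\cdot\bar\psi=0$, $|\bar\psi|\asymp|\psi|$ and $m_\psi(s)=J(s)\bar\psi$. For $\zeta\in\mathbb C^d$ and $m(r)=J(r)\zeta$, put
\[
W_s(\zeta)=\int_0^se^{s-r}\sum_jp_j(r)|m_j(r)|^2dr.
\]
Thus $W_s(\bar\psi)=e^s\psi^{\mathsf T}\Sigma_s\psi$.

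\begin{lemma}\label{W}
For $1\le r\le s$,
\begin{gather}
e^s|\zeta|^2+|m(s)|^2+\int_0^se^{s-r'}|m(r')|^2dr'\le CW_s(\zeta),\label{hardy}\\
e^{s-r}W_r(\zeta)\le W_s(\zeta)\le Ce^{2(s-r)}W_r(\zeta),\label{growth}\\
W_s(\omega\one+\bar\psi)\asymp e^{2s}\omega^2+e^s\psi^{\mathsf T}\Sigma_s\psi.\label{split}
\end{gather}
\end{lemma}

\begin{proof}
On $[0,1]$ we have $p_j\ge c$ and $|m|\asymp|\zeta|$. Hence $W_s\ge ce^s|\zeta|^2$. Next, $|Bm|^2\le C\sum_jp_j|m_j|^2$ and
\[
(e^{-r}|m|^2)'\le-\tfrac12e^{-r}|m|^2+2e^{-r}|Bm|^2.
\]
Integration gives \eqref{hardy}. The first inequality in \eqref{growth} is clear. The second follows from $|m(r')|^2\le Ce^{2(r'-r)}W_r$ for $r'\ge r$.

For $\zeta=\omega\one+\bar\psi$, \eqref{mu} gives $\mu(s)\cdot m(s)=e^s\omega$. So $W_s(\zeta)\ge ce^{2s}\omega^2$ by \eqref{hardy}. Since $W_s(\one)\le Ce^{2s}$, the triangle inequality for $W_s^{1/2}$ gives \eqref{split}.
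\end{proof}

The next two lemmas control the integrand of Lemma \ref{rep}, first near the origin and then everywhere.

\begin{lemma}\label{expand}
There is $\varepsilon_0>0$ with the following property. If $s\ge1$ and $W=W_s(\zeta)\le\varepsilon_0$, then $\ell$ exists on $[0,s]$, and on this interval
\[
|\ell(r)-m(r)|\le CWe^{r-s},\qquad |\ell(r)|\le CW^{1/2}e^{(r-s)/2}.
\]
Moreover,
\begin{align}
\ell(s)&=m(s)+\frac12\int_0^sJ(s,r)B(r)m(r)^2dr+O(W^{3/2}),\label{exp1}\\
\mu(s)\cdot\ell(s)&=e^s\mu(0)\cdot\zeta+\frac12\int_0^se^{s-r}p(r)\cdot m(r)^2dr+O(W^{3/2}).\label{exp2}
\end{align}
\end{lemma}

\begin{proof}
By Lemma \ref{W}, $|m(r)|^2\le CWe^{r-s}$ on $[0,s]$. Variation of constants gives
\[
\ell(r)-m(r)=\int_0^rJ(r,r')B(r')(e^\ell-\one-\ell)\,dr'.
\]
Let $X(r)=\sup_{r'\le r}e^{s-r'}|\ell(r')-m(r')|$. As long as $|\ell|\le1$, \eqref{hardy} yields $X\le C(W+X^2)$. By continuity, $X\le2CW$ and $|\ell|<1$ on $[0,s]$ if $\varepsilon_0$ is small. This proves the two bounds.

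Now
\[
|e^\ell-\one-\ell-\tfrac12m^2|\le C\big(|m|^3+|m||\ell-m|+|\ell-m|^2\big).
\]
The integral of the right side against $e^{s-r}dr$ is $O(W^{3/2})$. This gives \eqref{exp1}, and \eqref{exp2} follows from \eqref{mu}.
\end{proof}

\begin{lemma}\label{damp}
Let $\phi\in[-\pi,\pi]^d$, $\ell=\ell(\cdot\,;\ii\phi)$ and
\[
D_s=\int_0^s\sum_jv_j(1-\re e^{\ell_j})\,dr.
\]
For $s\ge1$,
\[
|v(s)\circ e^{\ell(s)}|\le C(1+W_s(\phi))^{-1/2},\qquad D_s\ge c\log(1+W_s(\phi)).
\]
\end{lemma}

\begin{proof}
The equation for $\ell$ gives $0\le-\re\ell_i(s)\le D_s$. Since $\mu(s)A\asymp\one$, it also gives $-\mu(s)\cdot\re\ell(s)\asymp D_s$. By \eqref{exp2}, there is $\varepsilon_1>0$ such that $D_s\asymp W_s$ whenever $W_s\le\varepsilon_1$. This proves the lemma in that case.

Otherwise, let $s_*\in[1,s]$ be the first time at which $W_{s_*}\ge\varepsilon_1$. We claim that $W_{s_*}\asymp D_{s_*}\asymp1$. This is clear if $s_*>1$. If $s_*=1$, then $|\phi|\ge c$, so $1-\cos\phi_j\ge c$ for some $j$. Since $|\ell'|\le C$ and $v_j\ge c$ on $[0,1]$, the claim holds again.

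Thus $\xi=\re\ell(s_*)$ satisfies $\xi\le0$, $|\xi|\le C$ and $\mu(s_*)\cdot\xi\le-c$. By monotonicity and Lemma \ref{diff}, for a small fixed $\varepsilon>0$,
\[
\Lambda(\log v(s_*)+\xi)\le\Lambda(\log v(s_*)+\varepsilon\xi)\le-c.
\]
The solution of \eqref{LV} started from $v(s_*)\circ e^\xi$ therefore lives until time $1+c$. By \eqref{rho} it is at most $C$ on $[0,1]$. Lemma \ref{gf} and \eqref{flow} now give
\[
|v(r)\circ e^{\ell(r)}|\le Ce^{s_*-r},\qquad r\ge s_*.
\]
Since $\sum_jv_j\ge1$, this also gives $D_s\ge\max(c,s-s_*-C)$. Both assertions follow, because $W_s\le Ce^{2(s-s_*)}$ by \eqref{growth}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tlocal}(a)]
Write $T=\log n$. By \eqref{g} and Stirling's formula, we must show that
\begin{equation}\label{goal}
g_n(k)\asymp\frac{\cH(T)}{n\sqrt{\det(n\Sigma_T)}},
\end{equation}
where the lower constant may depend on $M$.

For the upper bound, use Lemma \ref{rep} with $s=T$ and $R=q+2$. By Lemma \ref{damp} and \eqref{split}, the integrand is at most $C(1+n^2\omega^2+n\psi^{\mathsf T}\Sigma_T\psi)^{-R/2}$. Integration gives the bound for every $k$.

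For the lower bound, let $R$ be a large integer and let $n\ge eR$. Put $s=\log(n/R)$, $\kappa=\lfloor R\mu(s)\rfloor$ and $R'=\sum_j\kappa_j\le R$. Since $u>0$, every monomial of degree $R'$ has coefficient at least $c_R$ in $h_{R'}$. In \eqref{der} we keep only the monomial $V^\kappa$, which gives
\begin{equation}\label{low}
g_n(k)\ge c_R\,v(s)^\kappa\,\cH(s)\,\PP\big(\one\cdot Z=n,\ (Z_1,\dots,Z_q)=k\big).
\end{equation}
Here $Z$ is a random vector in $\mathbb Z^d$ with characteristic function $\chi(\phi)=e^{\kappa\cdot\ell(s;\ii\phi)}G(s;\ii\phi)$.

Clearly $\cH(s)\ge c_R\cH(T)$. If $\kappa_j\ge1$, then $\mu_j(s)\ge1/R$. By \eqref{mu}, $p_j(r)\ge1/(2R)$ for some $r\in[s,s+\log2R]$. Since $|(\log v_j)'|\le C$, this forces $v_j(s)\ge c_R$. Hence $v(s)^\kappa\ge c_R$.

It remains to estimate the probability in \eqref{low}. Choose linear coordinates $\eta\in\R^{q+1}$ for $\phi=\omega\one+\bar\psi$ such that $|\eta|^2=RW_s(\phi)$. As $Re^s=n$, Lemma \ref{expand} gives
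\[
\chi(\phi)e^{-\ii n\omega}=\exp\Big\{-\tfrac12|\eta|^2+O\big(R^{-1/2}(|\eta|+|\eta|^3)\big)\Big\},\qquad |\eta|^2\le\varepsilon_0R.
\]
For large $R$ we have $\kappa A\ge cR\one$. So on all of $\mathbb T$, by Lemma \ref{damp},
\[
|\chi(\phi)|\le e^{-cRD_s}\le(1+|\eta|^2/R)^{-cR}.
\]
By \eqref{hardy}, $|\phi|\le C|\eta|/\sqrt n$. Hence $\mathbb T$ contains the ball $|\eta|\le c\sqrt n$, and $\psi\cdot(k-ny)=\eta\cdot\sigma$ with $|\sigma|\le CM$. Fourier inversion and dominated convergence show that the probability equals
\[
\big(\det(2\pi RW_s)\big)^{-1/2}\big[e^{-|\sigma|^2/2}+o(1)\big]
\]
as $R\to\infty$, uniformly in $n$, $\lambda$ and $k$. Here $W_s$ is regarded as a quadratic form in $(\omega,\psi)$. Fix $R$ so large that the bracket is at least $c_M$. By \eqref{split}, $\det(RW_s)\le C_Rn^2\det(n\Sigma_T)$. This proves \eqref{goal}.
\end{proof}

The same two arguments, with $\psi=0$ and integration over $\omega$ only, give
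\begin{equation}\label{hn}
h_n(x)\asymp\cH(T)/n.
\end{equation}
In particular, $n^{-1}\log\E e^{\lambda\cdot K_n}\to\Lambda(\lambda)$. We next sharpen \eqref{hn}. Take $R=q+2$ and $t=1-1/n$. For $\re\zeta\le0$, put
\[
F_n(\zeta)=h_R\big(v(T)\circ e^{\ell(T;\zeta)}\big)G(T;\zeta).
\]
For $\beta\ge0$, \eqref{der} gives
\begin{equation}\label{oned}
\frac1{2\pi}\int_{-\pi n}^{\pi n}F_n\Big(\frac{\ii\omega-\beta}n\one\Big)e^{-\ii\omega j/n}d\omega=\frac{n^{1-R}}{\cH(T)}\binom jRt^{j-R}h_j(x)e^{-\beta j/n}.
\end{equation}
For fixed $\beta$ and large $n$, the integrand is at most $C_\beta(1+|\omega|)^{-R}$. This follows from homogeneity and Lemma \ref{damp}, applied at the time $s$ with $1-e^{-s}=te^{-\beta/n}$.

\begin{lemma}\label{mgf}
For $w\in\Omega$, \eqref{Psi} defines a continuous function $f_w$. The function $\Psi$ is continuous and positive on $\Omega$, and $h_n(x)\sim\Psi(v(T))\cH(T)/n$ uniformly in $\lambda\in\cK$.
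\end{lemma}

\begin{proof}
Consider any sequence of pairs $(n,\lambda)$ with $n\to\infty$ and $v(T)\to w$. For $0<z<n$,
\[
\sum_j\frac{h_j(x)}{\cH(T)}\Big(1-\frac zn\Big)^j=\exp\int_0^{-\log z}u\cdot v(T+r)\,dr,
\]
which converges to the right side of \eqref{Psi}. Hence the measures with masses $h_j(x)/\cH(T)$ at the points $j/n$ converge vaguely to a measure with that Laplace transform. This measure has no atom at zero, since $u\cdot w(r)\ge c$.

For $\beta=0$, the left side of \eqref{oned} is bounded and Lipschitz in $j/n$, uniformly in $n$, because $R\ge3$. By the Arzel\`a--Ascoli theorem, the limit measure has a continuous density $f_w$ on $(0,\infty)$, and $nh_n(x)/\cH(T)\to f_w(1)$. This holds along every such sequence. A diagonal argument therefore gives the continuity of $\Psi$, and compactness gives the uniformity. Positivity follows from \eqref{hn}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tlocal}(b)]
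Fix $\omega\in\R$ and $\eta\in\R^q$. Put
\[
\psi=(n\Sigma_T)^{-1/2}\eta,\qquad b=\ii\omega-\tfrac12|\eta|^2,\qquad \zeta=\ii\Big(\frac\omega n\one+\bar\psi\Big),\qquad \tilde\zeta=\frac bn\one.
\]
Let $\ell$ and $\tilde\ell$ start from $\zeta$ and $\tilde\zeta$. We claim that
\begin{equation}\label{claim}
F_n(\zeta)-F_n(\tilde\zeta)\to0.
\end{equation}
In proving this, constants may depend on $\omega$ and $\eta$.

Since $\delta_n\to0$ and $B$ is bounded, $m_\psi\to0$ uniformly on $[T-L,T]$ for every fixed $L$. Let $s=T-L$ with $L$ large. Then $W_s(\bar\psi)=e^{-L}|\eta|^2+o(1)$ and $W_s(\one/n)\le Ce^{-2L}$. By \eqref{mix},
\[
\int_0^sJ(s,r)B(r)m_\psi(r)^2dr=W_s(\bar\psi)Av(s)+O\Big(\int_0^se^{(1-c)(s-r)}|m_\psi(r)|^2dr\Big).
\]
The last integral tends to zero. Indeed, its part over $[0,s-L']$ is at most $Ce^{-cL'}$ by \eqref{hardy}, and the rest is $o(1)$ for each fixed $L'$. By \eqref{J} and \eqref{exp1}, both $\ell(s)$ and $\tilde\ell(s)$ therefore equal
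\[
be^{-L}Av(s)+O(e^{-3L/2})+o(1).
\]

The exponential function is $1$-Lipschitz on the left half-plane. Comparison with the linear equation gives
\[
|\ell(r)-\tilde\ell(r)|\le Ce^{r-s}\big(e^{-3L/2}+o(1)\big),\qquad s\le r\le T.
\]
By Lemma \ref{expand}, $\int_0^s(|\ell|+|\tilde\ell|)\,dr\le Ce^{-L/2}$. Hence $|F_n(\zeta)-F_n(\tilde\zeta)|\le Ce^{-L/2}+o(1)$. Letting $L\to\infty$ proves \eqref{claim}.

Now make this change of variables in Lemma \ref{rep}, with $s=T$. The domain exhausts $\R^{q+1}$, and on it $|F_n(\zeta)|\le C(1+|\omega|+|\eta|)^{-R}$. For fixed $\eta$, \eqref{claim} and dominated convergence allow us to replace the integral over $\omega$ by \eqref{oned}, with $j=n$ and $\beta=|\eta|^2/2$. Dominated convergence in $\eta$ then gives
\[
g_n(k)=\frac{h_n(x)\,e^{-\frac12(k-ny)^{\mathsf T}(n\Sigma_T)^{-1}(k-ny)}+o(\cH(T)/n)}{\sqrt{\det(2\pi n\Sigma_T)}}.
\]
The error is uniform in $k$, since $k$ enters only through a factor of modulus one. Lemma \ref{mgf} and \eqref{g} complete the proof.
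\end{proof}

\begin{rmk}
For the urn \eqref{EP} with $\lambda>0$, the explicit solution gives $v(s)=(1/\alpha,0)+O(e^{-s})$. By \eqref{J}, $m_\psi$ is a multiple of $\one-Av$. It is thus bounded, and $\delta_n\to0$. Theorem \ref{Tlocal}(b) returns the polynomial scale $n^{\theta/\alpha-\theta-1/2}$ of \cite{PZ}. The exponent $\theta/\alpha+1$ of $\cH$ is the value of $u\cdot v$ at the limit of the orbit, and $x_2$ is the saddle point used in \cite{PZ}.
\end{rmk}

\section{Phase Transitions}\label{phase}

From now on $A$ is positive. Derivatives of $\Lambda$ in this section are taken within $\R^q$.

\begin{proof}[Proof of Theorem \ref{Tphase}]
(a) Let $|\psi|=1$, $\ell=\ell(\cdot\,;\varepsilon\bar\psi)$ and
\[
\mathcal D(\varepsilon)=\Lambda(\lambda+\varepsilon\psi)-\Lambda(\lambda)-\varepsilon y\cdot\psi=-\log\rho(x\circ e^{\varepsilon\bar\psi}).
\]
By \eqref{life},
\begin{equation}\label{D}
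1-e^{-\mathcal D(\varepsilon)}=e^{-s}\big[1-e^{-\Lambda(\log v(s)+\ell(s))}\big].
\end{equation}
Convexity gives $\Lambda(\log v(s)+\ell(s))\ge\mu(s)\cdot\ell(s)$. Hence, for each fixed $s\ge1$, \eqref{exp2} yields
\begin{equation}\label{strict}
\liminf_{\varepsilon\to0}\varepsilon^{-2}\mathcal D(\varepsilon)\ge\tfrac12\psi^{\mathsf T}\Sigma_s\psi>0.
\end{equation}
If $\Lambda$ is twice differentiable at $\lambda$, then $\Sigma_s$ is therefore bounded. By \eqref{hardy}, boundedness of $\Sigma_s$ is equivalent to the integral condition.

Conversely, assume the integral condition. Since $|m_\psi'|\le C|m_\psi|$, it implies $e^{-s}|m_\psi(s)|^2\to0$, and so $\delta_n\to0$. Fix a small $\gamma>0$ and choose $s$ with $e^s\varepsilon^2=\gamma$. As $\varepsilon\to0$, Lemma \ref{expand} gives $|\ell(s)|\le C_\lambda\gamma+o(1)$ and
\[
\mu(s)\cdot\ell(s)=\tfrac\gamma2\psi^{\mathsf T}\Sigma_\infty\psi+O_\lambda(\gamma^{3/2})+o(1).
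\]
Insert these estimates into \eqref{D} and apply Lemma \ref{diff}. Letting $\varepsilon\to0$ and then $\gamma\to0$, we obtain $\varepsilon^{-2}\mathcal D(\varepsilon)\to\frac12\psi^{\mathsf T}\Sigma_\infty\psi$, uniformly in $\psi$.

(b) We use Perron's theorem \cite[Chapter IV]{C}: if $B(s)\to B^*$, then $m'=Bm$ has a basis of solutions whose exponents $\lim_ss^{-1}\log|m(s)|$ are the real parts of the eigenvalues of $B^*$, with multiplicity. By Liouville's formula, the determinant of this basis has as its exponent the sum of these exponents.

By \eqref{mix}, solutions starting in $\mu(0)^\perp$ are $O(e^{(1-c)s})$, and all others have exponent $1$. Exactly $d-1$ members of the basis start in $\mu(0)^\perp$; otherwise a linear combination would lower the sum of the exponents, contradicting Liouville's formula. We call these members $m_{\psi_j}$. Their exponents are $\re\alpha_j$.

Hadamard's inequality gives
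\[
\log\det\Sigma_s\le s\sum_j(2\re\alpha_j-1)_++o(s).
\]
For the reverse inequality, let $\mathcal G_s$ be the Gram matrix of the $m_{\psi_j}(s)$. In the basis $(\psi_j)$, \eqref{hardy} gives $\Sigma_s\ge c_\lambda(\mathrm{Id}+e^{-s}\mathcal G_s)$. The determinant of $\mathrm{Id}+e^{-s}\mathcal G_s$ is at least any principal minor of $e^{-s}\mathcal G_s$. Take the minor indexed by those $j$ with $\re\alpha_j>\frac12$. By the formulas of Liouville and Hadamard, its exponent is at least $\sum_j(2\re\alpha_j-1)_+$.

Thus $\det(n\Sigma_{\log n})^{1/2}=n^{\sum_j\max(\re\alpha_j,1/2)+o(1)}$, while $\cH(\log n)=n^{u\cdot v^*+o(1)}$. Theorem \ref{Tlocal}(a) and part (a) finish the proof.
\end{proof}

By \eqref{strict}, $\Lambda$ is strictly convex on $\R^q$. By \eqref{rho}, it differs from $\max(0,\lambda_1,\dots,\lambda_q)$ by a bounded amount. Hence $\lambda\mapsto y$ is a homeomorphism of $\R^q$ onto $\Delta_q$, as stated in the introduction.

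Let $\mathcal N\subset\R^q$ be the set where $\Lambda$ is not twice differentiable. It is null by Alexandrov's theorem \cite[Section 6.4]{EG}. The gradient of a convex function can, however, map a null set onto a set of positive measure. The next lemma excludes this, using the monotonicity of $\Sigma_s$ in $s$.

\begin{lemma}\label{null}
The set $\nabla\Lambda(\mathcal N)$ has Lebesgue measure zero.
\end{lemma}

\begin{proof}
For large $L$, define $\Lambda_L(\lambda)>\Lambda(\lambda)$ by
\[
\sum_iV_i\big(1;e^{\lambda-\Lambda_L(\lambda)\one}\big)=L.
\]
By Lemma \ref{gf} and H\"older's inequality, $\Lambda_L$ is smooth and convex. It decreases to $\Lambda$ as $L\to\infty$, locally uniformly. Fix $\lambda$ in a compact set, and define $s$ by $1-e^{-s}=e^{\Lambda(\lambda)-\Lambda_L(\lambda)}$. For large $L$ we have $s\ge1$. Let $Z$ be a random vector with
\[
\E e^{\zeta\cdot Z}=\sum_iv_i(s)e^{\ell_i(s;\zeta)}\Big/\sum_iv_i(s).
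\]
Implicit differentiation gives
\[
\psi^{\mathsf T}D^2\Lambda_L\,\psi=\frac{\E(\bar\psi\cdot Z-\sigma\,\one\cdot Z)^2}{\E(\one\cdot Z)},\qquad \sigma=\frac{\E(\bar\psi\cdot Z)}{\E(\one\cdot Z)}.
\]
By \eqref{J}, $\E(\one\cdot Z)\ge ce^s$. By Lemmas \ref{W} and \ref{expand}, $\E(\phi\cdot Z)^2\le CW_s(\phi)$ for every real $\phi$. Therefore
\begin{equation}\label{hess}
D^2\Lambda_L\le C\Sigma_s\le C\Sigma_\infty=CD^2\Lambda\qquad\text{outside }\mathcal N.
\end{equation}

The function $\det D^2\Lambda$ is integrable on $\R^q$. Indeed, mollifications of $\Lambda$ have injective gradients with values in $\Delta_q$, and their Hessians converge to $D^2\Lambda$ almost everywhere. Fatou's lemma then bounds the integral by $\operatorname{vol}\Delta_q$.

Let $U$ be an open subset of a fixed ball. By strict convexity, every point of $\nabla\Lambda(U)$ lies in $\nabla\Lambda_L(U)$ for all large $L$. Hence, by \eqref{hess},
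\[
\operatorname{vol}\nabla\Lambda(U)\le\liminf_{L\to\infty}\int_U\det D^2\Lambda_L\le C\int_U\det D^2\Lambda.
\]
The right side is arbitrarily small for suitable open sets $U$ covering the part of $\mathcal N$ in the open ball.
\end{proof}

\begin{rmk}
Transitions can occur away from the typical level. Take $a_{ij}=\alpha\delta_{ij}+(1-\alpha)/d$ with $0<\alpha<1$, which is a matrix of the form solved in \cite{BM}, and take $q=d-1$. Suppose that exactly $j\ge2$ of the $d$ coordinates of $\lambda$ are maximal. Since $(\log(v_i/v_l))'=\alpha(v_i-v_l)$, the orbit converges to the equilibrium supported on these $j$ colours. The largest nontrivial eigenvalue there is $\alpha/(\alpha+j(1-\alpha)/d)$. By Theorem \ref{Tphase}(b), $\Lambda$ is twice differentiable at $\lambda$ if $\alpha<j/(d+j)$, and is not if $\alpha>j/(d+j)$. The value $\alpha=\frac12$ is the case $j=d$.
\end{rmk}

\section{Global Precise Deviations}\label{global}

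We now combine the local estimates with the results of Section \ref{phase}.

\begin{proof}[Proof of Theorem \ref{Tae}]
Lemma \ref{null} gives the first assertion. At a point of twice differentiability, Theorem \ref{Tphase}(a) gives $\delta_n\to0$ and $\Sigma_{\log n}\to\Sigma$, and $\Sigma\ge\Sigma_1>0$. Theorem \ref{Tlocal}(b) then reads
\[
\PP(K_n=k)=P_n\,e^{-\lambda\cdot(k-ny)}\Big[e^{-\frac1{2n}(k-ny)^{\mathsf T}\Sigma^{-1}(k-ny)}+o(1)\Big],
\]
uniformly in $k$. This is the local statement. For $q=1$ and $\lambda>0$, sum over $k=\lceil ny\rceil+j$ with $j\ge0$. The bracket is bounded and tends to $1$ for each $j$, so dominated convergence gives the tail.
\end{proof}

The system behind Theorem \ref{Tosc} is a time reversal of the cyclic competition model of May and Leonard \cite{ML}. Its orbits approach a heteroclinic cycle, near which time averages are known to diverge \cite{G}. We include the short calculation that we need.

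\begin{proof}[Proof of Theorem \ref{Tosc}]
Let $m=m_\psi$ and $o=\max_jm_j-\min_jm_j$. Since $\mu\cdot m=0$, we have $|m_l|\le o$ for every $l$. Also $|a_{il}-a_{jl}|\le\frac37(\mu A)_l$, so that
\[
|(m_i-m_j)'|\le\tfrac37\sum_lp_l|m_l|\le\tfrac37\,o.
\]
Thus $|m(s)|=O(e^{3s/7})$. As $\frac37<\frac12$, Theorem \ref{Tphase}(a) shows that the asymptotics of Theorem \ref{Tae} hold at every level. With $w=v/26$, they give
\[
\gamma_n=\frac1{\log n}\int_0^{\log n}(2w_1+w_2+w_3)\,ds+o(1),
\]
where, with indices taken modulo $3$,
\[
w_i'=w_i(9w_i+10w_{i+1}+7w_{i+2}-1).
\]

Put $\sigma=w_1+w_2+w_3\asymp1$. Direct computation gives
\[
\Big(\log\frac{w_1w_2w_3}{\sigma^3}\Big)'=-\frac1{2\sigma}\sum_{i<j}(w_i-w_j)^2.
\]
By symmetry, $y\ne(\frac13,\frac13)$ means $\lambda\ne0$, so $w(0)$ is off the diagonal. The orbit then stays away from the diagonal, and $\sum_i\log w_i(s)\le C-\varepsilon s$ for some $\varepsilon>0$.

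Every sequence $S\to\infty$ has a subsequence along which $S^{-1}\log w(Sr)$ converges locally uniformly to a Lipschitz function $Y(r)$, and $w(Sr)$ converges weakly to a function $\nu(r)\ge0$. These limits satisfy
\[
Y(0)=0,\qquad \max_iY_i=0,\qquad \sum_iY_i(r)\le-\varepsilon r.
\]
Almost everywhere, we also have $Y_i'=9\nu_i+10\nu_{i+1}+7\nu_{i+2}-1$ and $\sum_i\nu_i\ge c$, and $\nu_i=0$ where $Y_i<0$.

Say that colour $i$ \emph{leads} when $Y_i$ is the only vanishing coordinate. Where $Y_{i+2}<0$, we have $(Y_i-Y_{i+1})'=2\nu_i+\nu_{i+1}\ge c$. So the positive times at which two coordinates vanish are isolated, and at each of them the lead passes from some colour $i+1$ to $i$. While $i$ leads,
\[
\nu=e_i/9,\qquad Y_{i+1}'=-2/9,\qquad Y_{i-1}'=1/9.
\]
Because $Y_{i-1}$ increases, no period of leadership starts at time $0$ or lasts forever. A period of length $L$ takes $Y_{i+1}$ from $0$ to $-2L/9$. In the next period this coordinate climbs back to $0$ at rate $1/9$, so that period has length $2L$.

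The three colours thus lead in turn, for doubling lengths of time. The fraction of $[0,r]$ led by colour $1$ oscillates between $\frac17$ and $\frac47$. The quantity $2\nu_1+\nu_2+\nu_3$ equals $\frac29$ when colour $1$ leads, and $\frac19$ otherwise. Its average over $[0,r]$ therefore ranges exactly over $[\frac8{63},\frac{11}{63}]$ as $r$ varies. Taking $r=1$ shows that all limit points of $\gamma_n$ lie in this interval. Varying $r$ shows that each point of the interval is a limit point.
\end{proof}

\section{Concluding Remarks}\label{remarks}

The surface $\{\rho=1\}$ separates the orbits of the equation in \eqref{orbit} that tend to zero from those that blow up. It is the interior of Hirsch's carrying simplex \cite{H} for the competitive system $v'=v\circ(\one-Av)$. The rate function of a positive urn is thus the Legendre transform of the convex function that describes this surface in logarithmic coordinates. Its second-order phase transitions are the points where that function fails to be twice differentiable.

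Three questions remain open here. At levels where $\delta_n$ does not tend to zero, we have determined the probabilities only up to constant factors. Our estimates are not uniform as $k/n$ approaches the boundary of the simplex, which is where the moderate deviations of the Ewens--Pitman model lie. Finally, a nonnegative matrix with positive diagonal and some zero entries is covered by Section \ref{local} only on regular sets of tilts, and we have not treated urns from which balls are removed.

\end{document}
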